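# Convex transformability and the absence of spurious local minima in factorable programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider libraries of continuous costs and continuous intermediate constraints $\phi(x)\le t$ or $\phi(x)\ge t$ in scalar variables, together with all programs that can be assembled from them over boxes. We assume that the library contains a strictly increasing and a strictly decreasing univariate cost for each type of variable. We prove that these programs are all free of nonglobal local minima if and only if one increasing univariate transformation per type makes the entire library convex. Connectedness of all sublevel sets is equivalent to the same condition, and so is the absence of duality gaps in the associated min–max problems. No differentiability is assumed.

**Keywords** Hidden convexity · Factorable programming · $G$-convex functions · Spurious local minima · Quasi-arithmetic means

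**Mathematics Subject Classification** 90C26 · 90C30 · 26B25

## 1 Introduction

A factorable program is assembled from a stock of elementary functions, which are linked through intermediate variables [19]. Global solvers relax these building blocks one at a time. Khajavirad, Michalek and Sahinidis [16] showed that the relaxation of a block can be tightened considerably when an increasing transformation of its value makes it convex. Power and exponential transformations of the variables serve a similar purpose for signomials [18]. In the most favorable case, exemplified by geometric programming, univariate transformations remove all nonconvexity. Local minima are then global in every model built from the blocks, at every node of a branch-and-bound tree.

This paper asks whether a stock of blocks can enjoy this guarantee for any other reason. Univariate transformations are very special, and one might expect nonseparable changes of variables, liftings, or arguments tailored to each model to cover more. We prove that they do not, provided that each type of variable can be penalized by some strictly increasing cost and by some strictly decreasing cost. Under this assumption, a library of continuous costs and intermediate inequalities obeys a dichotomy. Either one univariate transformation per type convexifies all of its blocks, or some program assembled from it has a nonglobal local minimizer over some box.

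The question of when a single function becomes convex after a transformation of its range goes back to Fenchel [10]; see also [3,7,15]. Transformations of the domain were studied by Ben-Tal [5], sufficient conditions for hidden convexity were given by Li et al. [17], and many examples are surveyed in [23]. Converse results have mostly concerned a single problem. Functions whose local minima are global are characterized through their level sets in [24], and functions whose stationary points are global minima are the invex functions [4]. Zhou and Low [25] obtain descent paths and a Lyapunov-like function from exactness of a relaxation together with the absence of spurious optima. Boumal, Criscitiello and Rebjock [6] show that a smooth Polyak–Łojasiewicz function on $\mathbb R^n$ is geodesically convex in a metric that depends on the function.

Two classical results on sums are closer to ours in spirit. Debreu and Koopmans [8] proved that a quasiconvex sum of nonconstant functions of disjoint groups of variables has at most one nonconvex term. Nesterov [20, Sect. 2.1.1] observes that a convex cone of differentiable functions whose stationary points are global minima consists of convex functions, if it contains all linear functions. In both results, the coordinates in which convexity appears are given in advance. Here they are unknown, and constructing them is the main task. To our knowledge, no earlier result obtains univariate transformations common to a class of programs from an assumption on their local minimizers.

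Section 2 introduces libraries and states the main theorem. In Sect. 3, we derive from global optimality a midpoint operation, possibly nonmeasurable, that all blocks respect. In Sect. 4, we use it to make every block convex in each variable separately. In Sect. 5, a second transformation, found by averaging over scales, yields joint convexity. Section 6 gives consequences for hidden convexity, modeling languages and signomials. Section 7 examines the assumptions through examples.

## 2 Convex-transformable libraries

Throughout, *increasing* and *decreasing* are meant strictly, and null sets refer to Lebesgue measure. Let $\mathcal T$ be a finite or countable set of *types*. A variable of type $\tau$ ranges over a nonempty open interval $D_\tau\subseteq\mathbb R$.

**Definition 1** A *library* $\mathcal L$ is a possibly infinite set of *blocks* of two kinds:

- *costs*, which are continuous functions $f:D_{\tau_1}\times\dots\times D_{\tau_k}\to\mathbb R$;
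- *constraints* $\phi(x)\le t$ or $\phi(x)\ge t$, where $t$ has type $\tau_0$ and $\phi:D_{\tau_1}\times\dots\times D_{\tau_k}\to D_{\tau_0}$ is continuous.

An equation is modeled by placing both inequalities in the library. When a block is fixed, objects attached to the types $\tau_0,\dots,\tau_k$ carry the subscripts $0,\dots,k$. Maps attached to types act on vectors componentwise.

**Definition 2** A *program over* $\mathcal L$ is a problem $\min\{F(x):x\in S\}$ in finitely many typed variables. The set $S$ is defined by finitely many constraints from $\mathcal L$ and by a compact interval, possibly a single point, for each variable. The objective $F$ is a constant plus a nonnegative combination of finitely many costs from $\mathcal L$. A block may be used repeatedly, and may be applied to any variables of matching types, distinct or not.

**Definition 3** The library $\mathcal L$ is *convex-transformable* if there are continuous increasing functions $G_\tau:D_\tau\to\mathbb R$ such that

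- $f\circ G^{-1}$ is convex for every cost $f$;
- $G_0\circ\phi\circ G^{-1}$ is convex for every constraint $\phi(x)\le t$, and concave for every constraint $\phi(x)\ge t$.

It is *two-sided* if, for every type $\tau$, it contains univariate costs $u_\tau$ and $-v_\tau$, where $u_\tau$ and $v_\tau$ are increasing on $D_\tau$.

For instance, the costs $s$ and $1/s$ make a library on $(0,\infty)$ two-sided. No relation between $u_\tau$ and $v_\tau$ is assumed.

**Theorem 1** *For a two-sided library $\mathcal L$, the following are equivalent:*

(i) *$\mathcal L$ is convex-transformable.*

(ii) *Every local minimizer of every program over $\mathcal L$ is a global minimizer.*

(iii) *Every nonempty sublevel set $\{x\in S:F(x)\le\gamma\}$ of every program over $\mathcal L$ is connected.*

(iv) *Whenever $F_1,\dots,F_r$ are objectives of programs over $\mathcal L$ with a common nonempty feasible set $S$,*
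$$\min_{x\in S}\max_j F_j(x)=\max_{w\in\Delta}\min_{x\in S}\sum_j w_jF_j(x),\tag{1}$$
*where $\Delta$ is the unit simplex in $\mathbb R^r$.*

Under (i), the substitution $y=G(x)$ turns every program into a convex one, so (ii)–(iv) follow. Sections 3–5 prove the converse implications.

*Remark 1* A single factorable program defines a library in which each variable has its own type. Definition 3 then asks for one transformation of each variable and each intermediate. If the library consists of one constraint $\phi(x)\le t$ and the costs $\pm x_i$, then $G_1,\dots,G_k$ must be affine, and we recover the $G$-convex functions of [3,16] on an open box.

## 3 From global optimality to means

The *marginal function* of a program with respect to one of its variables, say $x_1$, is
$$g(s)=\min\{F(x):x\in S,\ x_1=s\},$$
with $\min\emptyset=+\infty$. It is lower semicontinuous because $S$ is compact.

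**Proposition 1** *If a two-sided library satisfies (ii) or (iii), then all its marginal functions are quasiconvex.*

*Proof* Under (iii), the sublevel sets of $g$ are projections of connected sets, hence intervals.

Assume (ii), and suppose that $g(c)>\max\{g(a),g(b)\}$ with $a<c<b$. Restrict $x_1$ to $[a,b]$ and add the cost $\varepsilon u(x_1)$. For small $\varepsilon\ge0$, the new marginal function $g+\varepsilon u$ satisfies the same strict inequality. Let $\alpha(\varepsilon)$ and $\beta(\varepsilon)$ be its minima over $[a,c]$ and $[c,b]$. Neither is attained at $c$, so both are values of local minimizers of the new program. Hence $\alpha(\varepsilon)=\beta(\varepsilon)$. However, if $a^*<c$ attains $\alpha(0)$ and $\varepsilon>0$, then
$$\alpha(\varepsilon)\le\alpha(0)+\varepsilon u(a^*)<\beta(0)+\varepsilon u(c)\le\beta(\varepsilon),$$
a contradiction. □

We next use Sion's theorem [22]. If $X$ and $Y$ are compact convex sets, and $h:X\times Y\to\mathbb R$ is lower semicontinuous and quasiconvex on $X$ and upper semicontinuous and quasiconcave on $Y$, then $\min_X\max_Yh=\max_Y\min_Xh$. Our objectives need not be quasiconvex, but the theorem can be applied to one variable at a time.

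**Proposition 2** *If all marginal functions of a library are quasiconvex, then (iv) holds.*

*Proof* We use induction on the number of variables whose interval is not a point. If there are none, (1) is trivial. Otherwise, let $x_1$ be such a variable, and let $I$ be the projection of $S$ on its axis. This set is a sublevel set of the marginal function of the zero objective, so it is a compact interval. For $s\in I$ and $w\in\Delta$, put
$$g(s,w)=\min\Big\{\sum_jw_jF_j(x):x\in S,\ x_1=s\Big\}.$$
This function is lower semicontinuous and quasiconvex in $s$. As a minimum of linear functions, it is upper semicontinuous and concave in $w$. By the induction hypothesis, applied with $x_1$ fixed at $s$, the left side of (1) equals $\min_s\max_wg(s,w)$. By Sion's theorem, this equals $\max_w\min_sg(s,w)$, which is the right side. □

The next proof adapts the indicator construction from the theory of constraint satisfaction [13].

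**Proposition 3** *Suppose that (iv) holds. Then there are functions $m_\tau:D_\tau^2\to D_\tau$, with $m_\tau(a,b)$ in the closed interval between $a$ and $b$, such that:*

(a) *$f(m(x,x'))\le\frac12(f(x)+f(x'))$ for every cost $f$ and all $x,x'$;*

(b) *if $(x,t)$ and $(x',t')$ satisfy a constraint of $\mathcal L$, then so does $(m(x,x'),m_0(t,t'))$.*

*Proof* Regard each value $m_\tau(a,b)$ as a variable of type $\tau$ that ranges over the closed interval between $a$ and $b$. Each instance of (a) or (b) is a closed condition on finitely many of these variables. By Tychonoff's theorem, it suffices to satisfy any finite list of instances.

The listed instances of (b) define the feasible set $S$ of a program in the variables that occur in the list. The listed instances of (a) read $F_j\le0$, where each $F_j$ is a cost minus a constant. The two assignments $m_\tau(a,b)=a$ and $m_\tau(a,b)=b$ both lie in $S$, and their values of $F_j$ sum to zero for every $j$. Hence $\min_S\sum_jw_jF_j\le0$ for every $w\in\Delta$. By (1), some point of $S$ satisfies all the inequalities $F_j\le0$. □

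For a continuous increasing function $p$, let $M_p(a,b)=p^{-1}\big(\frac12(p(a)+p(b))\big)$ be its quasi-arithmetic mean. In a two-sided library, (a) applied to $u_\tau$ and $-v_\tau$ gives
$$M_{v_\tau}\le m_\tau\le M_{u_\tau}.\tag{2}$$
In particular, $m_\tau(a,a)=a$, and $m_\tau(a,b)$ lies strictly between $a$ and $b$ when $a\ne b$. The mean $m_\tau$ need not be symmetric, monotone or measurable. Our goal is to replace it by a quasi-arithmetic mean.

To treat all blocks alike, we add auxiliary types. The type $*$ has $D_*=\mathbb R$, the arithmetic mean $m_*$, and $u_*=v_*=\mathrm{id}$. Each $\tau\in\mathcal T$ receives a *mirror type* $\bar\tau$, with
$$D_{\bar\tau}=-D_\tau,\qquad m_{\bar\tau}(a,b)=-m_\tau(-a,-b).$$
Writing $\bar p(s)=-p(-s)$, we see that (2) holds for $\bar\tau$ with $u_{\bar\tau}=\bar v_\tau$ and $v_{\bar\tau}=\bar u_\tau$. From now on, a *transformation* is a family of continuous increasing functions $G_\tau$ with $G_*=\mathrm{id}$ and $G_{\bar\tau}=\bar G_\tau$.

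Call a continuous function $\phi:D_1\times\dots\times D_k\to D_0$, with arguments of types in $\mathcal T$, *$m$-convex* if
$$\phi(m(x,x'))\le m_0(t,t')\quad\text{whenever }\phi(x)\le t\text{ and }\phi(x')\le t'.\tag{3}$$
By Proposition 3, each cost is $m$-convex with values of type $*$. For a constraint $\phi(x)\le t$, the function $\phi$ is $m$-convex. For a constraint $\phi(x)\ge t$, the function $-\phi$ is $m$-convex with values of the mirror type. Theorem 1 therefore follows from Propositions 1–3 and the next result.

**Theorem 2** *Suppose that the means $m_\tau$ satisfy (2) for continuous increasing functions $u_\tau$ and $v_\tau$. Then there is a transformation $G$ such that $G_0\circ\phi\circ G^{-1}$ is convex for every $m$-convex function $\phi$.*

Conditions (2) and (3) are preserved when the intervals, means and functions are all transported by a transformation. We may therefore change coordinates in several steps.

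## 4 Convexification along coordinate directions

A function on an open box is *separately convex* if it is convex in each variable when the others are fixed. In this section, we make all $m$-convex functions separately convex. Since $m_\tau(a,a)=a$, fixing some arguments of an $m$-convex function leaves it $m$-convex. It is thus enough to study univariate functions.

**Lemma 1** *A univariate $m$-convex function $\psi$ is decreasing, then constant, then increasing, where any of the three parts may be absent.*

*Proof* Each sublevel set of $\psi$ is closed in $D_1$. By (2) and (3), it contains a point strictly between any two of its points, so it is an interval. Hence $\psi$ is quasiconvex.

Suppose that $\psi(a)<\psi(b)$, and put $c_0=a$ and $c_{n+1}=m_1(c_n,b)$. By (2), $c_n\to b$. By induction,
$$\psi(c_{n+1})\le m_0(\psi(c_n),\psi(b))<\psi(b).$$
Quasiconvexity now gives $\psi<\psi(b)$ strictly between $a$ and $b$. Thus $\psi$ can be constant on a nondegenerate interval only at its minimum value. □

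We use a measure-valued form of the index $p''/p'$ of Pratt [21]. Call an increasing function $p$ on an open interval *regular* if it is locally Lipschitz and $p'=e^\ell$ almost everywhere, where $\ell$ has locally bounded variation. Its *index* $[p]$ is the locally finite signed measure $d\ell$. The following facts are elementary.

- Increasing convex or concave functions are regular. A regular $p$ is convex if and only if $[p]\ge0$.
- Every locally finite signed measure is the index of a regular function.
- Inverses and compositions of regular functions are regular, and
$$[p\circ g]=[g]+g^*[p],\qquad\text{where }(g^*\mu)(B)=\mu(g(B)).\tag{4}$$

In particular, $p\circ q^{-1}$ is convex if and only if $[p]\ge[q]$.

The next construction forms two extremal transformations in the spirit of Debreu's least concave utility [7], and takes the midpoint of their indices. Mirroring followed by averaging is familiar from linear systems with two variables per inequality [12].

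**Proposition 4** *Under the assumption of Theorem 2, there is a transformation $H$ such that $H_0\circ\phi\circ H^{-1}$ is separately convex for every $m$-convex $\phi$.*

*Proof* Let $\mathcal U_\tau$ consist of all continuous increasing functions $p$, defined on open subintervals of $D_\tau$, that satisfy
$$p(m_\tau(a,b))\le\tfrac12(p(a)+p(b))$$
on their domain. Define $\mathcal V_\tau$ by the reverse inequality. Then $u_\tau\in\mathcal U_\tau$ and $v_\tau\in\mathcal V_\tau$. For $p\in\mathcal U_\tau$ and $q\in\mathcal V_\tau$, we have $M_q\le m_\tau\le M_p$ on the common domain, so $p\circ q^{-1}$ is convex.

After a preliminary transformation, $v_\tau$ is the identity for all $\tau\in\mathcal T$. Each member of $\mathcal U_\tau$ is then convex, and each member of $\mathcal V_\tau$ is a concave function of $u_\tau$. Hence all these functions are regular. The same holds for the auxiliary types.

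Let $\mu_\tau^+$ be the greatest measure on $D_\tau$ that is at most $[p]$ on the domain of every $p\in\mathcal U_\tau$. It exists because locally finite signed measures form an order-complete lattice, $[v_\tau]$ is such a lower bound, and every lower bound is at most $[u_\tau]$. Lower bounds can be pasted along Borel sets. Consequently, a measure that is a lower bound on a subinterval is at most $\mu^+_\tau$ on that subinterval. Similarly, let $\mu^-_\tau$ be the least upper bound of the indices of members of $\mathcal V_\tau$. Choose $H_\tau$ with
$$[H_\tau]=\tfrac12(\mu_\tau^++\mu_\tau^-).$$
We have $\mu_*^\pm=0$. The map $p\mapsto\bar p$ takes $\mathcal U_\tau$ onto $\mathcal V_{\bar\tau}$ and $\mathcal V_\tau$ onto $\mathcal U_{\bar\tau}$, and $[\bar p](B)=-[p](-B)$. We may therefore take $H_*=\mathrm{id}$ and $H_{\bar\tau}=\bar H_\tau$, so that $H$ is a transformation.

Now let $g$ be continuous and increasing on an open interval $I\subseteq D_1$, with values in $D_0$, and suppose that $g(m_1(a,b))\le m_0(g(a),g(b))$ on $I$. On the intervals where the compositions are defined,
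$$p\circ g\in\mathcal U_1\ \text{ for }p\in\mathcal U_0,\qquad q\circ g^{-1}\in\mathcal V_0\ \text{ for }q\in\mathcal V_1.$$
In particular, $g=u_0^{-1}\circ(u_0\circ g)$ is regular. By (4), the two inclusions give
$$\mu_1^+\le[g]+g^*[p],\qquad [q]\le[g]+g^*\mu_0^-.$$
Taking the infimum over $p$ and the supremum over $q$, we obtain on $I$
$$\mu_1^+\le[g]+g^*\mu_0^+,\qquad \mu_1^-\le[g]+g^*\mu_0^-.$$
The average of these inequalities is $[H_1]\le[H_0\circ g]$. Hence $H_0\circ g\circ H_1^{-1}$ is convex.

Finally, let $\psi$ be univariate and $m$-convex. The preceding paragraph applies to its increasing part. It also applies to its decreasing part, once the argument is given the mirror type. By Lemma 1, the continuous function $H_0\circ\psi\circ H_1^{-1}$ consists of a decreasing convex part, a constant part and an increasing convex part. It is therefore convex. □

## 5 Joint convexification

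We now work in the coordinates of Proposition 4. Every $m$-convex function is thus separately convex, and hence locally Lipschitz. In particular, $u_\tau$ is convex and $v_\tau$ is concave.

### 5.1 Averaging over scales

For a smooth $G$ with $G'>0$,
$$M_G(s-r,s+r)=s+\tfrac12r^2G''(s)/G'(s)+o(r^2).$$
We would like to read off $G''/G'$ from $m$ in the same way. However, $m$ may be nonmeasurable, and its second-order term may oscillate as $r\to0$.

For $\tau\in\mathcal T$, let $\hat m_\tau$ be the upper semicontinuous envelope of $m_\tau$. Put $\hat m_{\bar\tau}(a,b)=-\hat m_\tau(-a,-b)$ and $\hat m_*=m_*$. These functions are Borel and satisfy (2). Each value $\hat m_\tau(a,b)$ is a limit of values $m_\tau(a_n,b_n)$ with $(a_n,b_n)\to(a,b)$. Choose such a sequence for each argument of an $m$-convex function $\phi$ and for its value. Passing to the limit in (3) gives
$$\phi(\hat m(x,x'))\le\hat m_0(t,t')\quad\text{whenever }\phi(x)<t\text{ and }\phi(x')<t'.\tag{5}$$

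For $r>0$, define
$$\kappa_\tau(s,r)=\frac{\hat m_\tau(s-r,s+r)+\hat m_\tau(s+r,s-r)-2s}{r^2}$$
if $s\pm r\in D_\tau$, and $\kappa_\tau(s,r)=0$ otherwise.

At almost every $s\in D_\tau$, both $u=u_\tau$ and $v=v_\tau$ have second-order Taylor expansions with positive first derivatives. Fix such an $s$ and a real number $c$, and put $s_r=s+cr^2$. Expanding the means in (2) gives, as $r\to0$,
$$\frac{v''(s)}{2v'(s)}r^2-o(r^2)\le\hat m_\tau(s_r\mp r,s_r\pm r)-s_r\le\frac{u''(s)}{2u'(s)}r^2+o(r^2).\tag{6}$$

**Proposition 5** *There are probability measures $\pi_n$ on $(0,e^{-n}]$, locally integrable functions $\rho_\tau$ and null sets $N_\tau$ such that*
$$\lim_{n\to\infty}\int\kappa_\tau(s+c\alpha^2\lambda^2,\alpha\lambda)\,d\pi_n(\lambda)=\rho_\tau(s)\tag{7}$$
*for all types $\tau$, all $s\in D_\tau\setminus N_\tau$, all rational $c$ and all real $\alpha>0$.*

*Proof* For a positive integer $T$, let $\omega_T$ be the probability measure $dr/(Tr)$ on $[e^{-2T},e^{-T}]$. Dilation by $\alpha$ changes $\omega_T$ by at most $2|\log\alpha|/T$ in total variation. For a positive integer $K$, let $\kappa_\tau^K$ be $\kappa_\tau$ truncated to $[-K,K]$, and put
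$$k_T^{\tau,K,c}(s)=\int\kappa_\tau^K(s+cr^2,r)\,d\omega_T(r).$$
For every $w\in L^1(\mathbb R)$, continuity of translations gives, as $T\to\infty$,
$$\Big|\int w\,\big(k_T^{\tau,K,c}-k_T^{\tau,K,0}\big)\,ds\Big|\le K\sup_{0<r\le e^{-T}}\|w(\cdot-cr^2)-w\|_1\to0.\tag{8}$$

There are countably many triples $(\tau,K,c)$ with $c$ rational. After multiplication by suitable positive weights, the families $(k_T^{\tau,K,c})_{\tau,K,c}$ form a bounded sequence in a Hilbert direct sum of copies of $L^2(\mathbb R,e^{-s^2}ds)$. Take a weakly convergent subsequence. By (8), the components $\rho_\tau^K$ of its limit do not depend on $c$.

By Mazur's lemma, there are finite convex combinations of the terms with $T\ge n$ that converge to this limit in norm as $n\to\infty$. Along a further subsequence, every component converges almost everywhere. Let $\pi_n$ be the corresponding convex combinations of the $\omega_T$. Outside a null set $N_\tau$, we then have (6) and
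$$\int\kappa_\tau^K(s+cr^2,r)\,d\pi_n(r)\to\rho_\tau^K(s)$$
for all $K$ and all rational $c$.

Fix $s\notin N_\tau$, and take $K$ larger than $|u''(s)/u'(s)|$ and $|v''(s)/v'(s)|$. By (6), the truncation is inactive for small $r$. This gives (7) for $\alpha=1$, with a limit $\rho_\tau(s)$ between $v''(s)/v'(s)$ and $u''(s)/u'(s)$. Both bounds are locally integrable. The integrand is bounded for small $r$, and dilation by $\alpha$ changes $\pi_n$ by at most $2|\log\alpha|/n$. Hence (7) holds for every $\alpha>0$. □

By construction, $\rho_*=0$, and we may take $\rho_{\bar\tau}(s)=-\rho_\tau(-s)$. There is therefore a transformation $G$ with
$$G_\tau'(s)=\exp\int^s\rho_\tau.\tag{9}$$
Each $G_\tau$ is a $C^1$ diffeomorphism onto its image, with locally absolutely continuous derivative. Enlarge $N_\tau$ to a Borel null set outside which $G_\tau''=\rho_\tau G'_\tau$. We show that $G$ is the required transformation.

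### 5.2 A second-order inequality

Fix an $m$-convex function $\phi$ and write $\tilde\phi=G_0\circ\phi\circ G^{-1}$. Inequality (12) below extends the augmented Hessian condition of Fenchel [10], which is used in [16, Sect. 2].

**Proposition 6** *Almost every point $y$ in the domain of $\tilde\phi$ has the following property. If $E$ is a coordinate subspace and*
$$\tilde\phi(y+h)\le\tilde\phi(y)+\eta^Th+\tfrac12h^TAh+o(\|h\|^2)\quad\text{for }h\in E,\tag{10}$$
*then $h^TAh\ge0$ for all $h\in E$.*

*Proof* We use two standard facts about locally Lipschitz functions [9]. They are differentiable almost everywhere and, by the coarea formula, their gradient vanishes almost everywhere on the preimage of a null set. Hence, at almost every $x$:

- $\phi$ is differentiable, with gradient $\xi$;
- $x_i\notin N_i$ for all $i$;
- either $\xi=0$ or $t:=\phi(x)\notin N_0$.

The images $y=G(x)$ of these points have full measure. Fix such a point, assume (10), and put $\Lambda=\operatorname{diag}(G_i'(x_i))$. The function $\tilde\phi$ is differentiable at $y$, with $\Lambda\nabla\tilde\phi(y)=G_0'(t)\xi$. Moreover, (10) forces $\eta^Th=\nabla\tilde\phi(y)^Th$ on $E$.

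Let $z\in E$ and $\alpha=\xi^Tz$. The vector $h=G(x+\lambda z)-y$ lies in $E$ and has components
$$h_i=G_i'(x_i)\big(\lambda z_i+\tfrac12\lambda^2\rho_i(x_i)z_i^2\big)+o(\lambda^2).$$
Substitute it in (10) and apply $G_0^{-1}$. For $\lambda\to0$ of either sign, we obtain
$$\phi(x+\lambda z)\le t+\alpha\lambda+\tfrac12q\lambda^2+o(\lambda^2),$$
where
$$q=\frac{(\Lambda z)^TA(\Lambda z)}{G_0'(t)}+\sum_i\rho_i(x_i)\xi_iz_i^2-\rho_0(t)\alpha^2.\tag{11}$$
If $\alpha=0$, the last term is absent and only the first derivative of $G_0^{-1}$ is used. If $\alpha\ne0$, then $t\notin N_0$, so the second derivative exists.

Choose $q'>q$. If $\alpha\ne0$, choose it so that $c=q'/(2\alpha^2)$ is rational. For small $\lambda>0$, the points
$$x^\pm=x\pm\lambda z,\qquad t^\pm=t+\tfrac12q'\lambda^2\pm\alpha\lambda$$
satisfy $\phi(x^\pm)<t^\pm$. Apply (5) to them in both orders and add the results. By (6), $\hat m(x^\mp,x^\pm)=x+O(\lambda^2)$, so linearizing $\phi$ at $x$ causes an error $o(\lambda^2)$. After subtracting $2t$ and dividing by $\lambda^2$, we get
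$$\sum_i\xi_iz_i^2\,\kappa_i(x_i,|z_i|\lambda)\le q'+\alpha^2\kappa_0(t+c\alpha^2\lambda^2,|\alpha|\lambda)+o(1).$$
Terms with $z_i=0$ or $\alpha=0$ are absent. Integrate against $\pi_n$, use (7), and let $q'$ decrease to $q$. This gives
$$q+\rho_0(t)\alpha^2-\sum_i\rho_i(x_i)\xi_iz_i^2\ge0.\tag{12}$$
By (11), $(\Lambda z)^TA(\Lambda z)\ge0$. Since $\Lambda E=E$, the proof is complete. □

### 5.3 From almost everywhere to everywhere

A second-order condition that holds almost everywhere does not by itself imply convexity, as $-|s|$ shows. Separate convexity excludes this behavior. The next lemma combines the test-function description of convexity [2] with the contact-set argument of Alexandrov and Jensen [14].

**Lemma 2** *Let $f$ be continuous and separately convex on an open box in $\mathbb R^k$. Suppose that, for almost every $y$, every quadratic polynomial that touches $f$ locally from above at $y$ is convex. Then $f$ is convex.*

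*Proof* Suppose not. Then there are points $a,b$, an affine function $\ell$ that agrees with $f$ at both, and a point $c$ on the segment between them with $\theta:=f(c)-\ell(c)>0$. Write $y=a+r(b-a)+y^\perp$ with $y^\perp\perp b-a$, and put
$$Z=\{y:0\le r\le1,\ \|y^\perp\|\le\delta\},\qquad P(y)=\ell(y)+\theta r(1-r)+R\|y^\perp\|^2.$$
Choose $\delta$ small and then $R$ large, so that $Z$ lies in the box and $W:=f-P$ is at most $\theta/4$ on the boundary of $Z$. The quadratic $P$ is not convex, and $W(c)\ge3\theta/4$.

Let $B$ be the ball of radius $\theta/(4\operatorname{diam}Z)$ about the origin. Let $\Gamma$ consist of the points that maximize $W(y)-\xi^Ty$ over $Z$ for some $\xi\in B$. Then $W\ge\theta/2$ on $\Gamma$, so $\Gamma$ has positive distance from the boundary of $Z$.

For $y\in\Gamma$ with slope $\xi$, consider
$$e(h)=f(y+h)-f(y)-(\nabla P(y)+\xi)^Th.$$
This function is separately convex, vanishes at $0$, and satisfies $e(h)\le C\|h\|^2$ for small $h$, where $C$ depends only on $P$. By separate convexity, the average of $e$ over the $2^k$ points $(\pm h_1,\dots,\pm h_k)$ is nonnegative. Hence $e(h)\ge-2^kC\|h\|^2$. It follows that
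$$|W(y+h)-W(y)-\xi^Th|\le C'\|h\|^2\tag{13}$$
for small $h$, uniformly over $\Gamma$. In particular, $\xi=\nabla W(y)$.

Let $y,y'\in\Gamma$ be at a small distance $d$, with slopes $\xi,\xi'$, and let $\|h\|=d$. Estimate $W(y'+h)-W(y')$ using (13), once at $y'$ and once at $y$. This gives $|(\xi'-\xi)^Th|\le6C'd^2$. Thus $\nabla W$ is locally Lipschitz on $\Gamma$. Its image contains $B$, so $\Gamma$ is not a null set. Yet at every point of $\Gamma$, the nonconvex quadratic $P$ plus an affine function touches $f$ from above. This is a contradiction. □

*Proof of Theorem 2* We first show that $\tilde\phi$ is separately convex. Its restriction to a line in direction $i$ is $\psi=G_0\circ g\circ G_i^{-1}$, where $g$ is convex by Proposition 4. The right derivative of $\psi$ is $ab$, with
$$a=\frac{G_0'\circ g\circ G_i^{-1}}{G_i'\circ G_i^{-1}},\qquad b=g'_+\circ G_i^{-1}.$$
The function $b$ is nondecreasing. The function $a$ is positive and locally absolutely continuous, because $G_0'$ and $G_i'$ are, and the inner maps are locally Lipschitz and piecewise monotone. Hence $ab$ has locally bounded variation, and the singular part of $d(ab)=a'b\,dy+a\,db$ is nonnegative.

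Wherever $ab$ is differentiable, $\psi$ has a second-order expansion with $\psi''=(ab)'$. Apply Proposition 6 with $E$ equal to the $i$th axis. By Fubini's theorem, on almost every line we have $(ab)'\ge0$ almost everywhere. Thus $d(ab)\ge0$, and $\psi$ is convex on almost every line. By continuity, it is convex on every line.

Proposition 6 with $E=\mathbb R^k$ and Lemma 2 now show that $\tilde\phi$ is convex. The transformations of Proposition 4 and (9) do not depend on $\phi$, so their composition proves Theorem 2. This also completes the proof of Theorem 1. □

## 6 Hidden convexity, modeling languages and signomials

The first consequence is that arbitrary convex reformulations, chosen anew for each program, cover no more two-sided libraries than univariate transformations do.

**Corollary 1** *Let $\mathcal L$ be two-sided. Suppose that for each feasible program over $\mathcal L$ there are a convex set $Y$ and a continuous surjection $\Psi:Y\to S$ such that $F\circ\Psi$ is quasiconvex. Then $\mathcal L$ is convex-transformable. The same conclusion holds if each program is geodesically convex in some Riemannian metric.*

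*Proof* In either case, all nonempty sublevel sets are connected, so Theorem 1 applies. □

For a transformation $G$, let $\mathcal L_G$ be the library of all blocks that satisfy the conditions of Definition 3 with this $G$. We call a library *benign* if it satisfies (ii).

**Corollary 2** (a) *An arbitrary library is convex-transformable if and only if it is contained in a benign two-sided library.*

(b) *For given types and intervals, the maximal benign two-sided libraries are exactly the libraries $\mathcal L_G$.*

*Proof* Each $\mathcal L_G$ is benign, and it is two-sided because it contains the costs $\pm G_\tau$. By Theorem 1, every benign two-sided library lies in some $\mathcal L_G$. Finally, if $\mathcal L_G\subseteq\mathcal L_H$, then both $\pm G_\tau\circ H_\tau^{-1}$ are convex. Hence $G_\tau\circ H_\tau^{-1}$ is affine, and $\mathcal L_G=\mathcal L_H$. □

Disciplined convex programming [11] and disciplined geometric programming [1] rest on the choices $G=\mathrm{id}$ and $G=\log$. A single operation forces each of these choices.

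**Corollary 3** *Let $\mathcal L$ be a benign two-sided library with one type, whose interval is $D$.*

(a) *If $D=\mathbb R$ and $\mathcal L$ contains $x_1+x_2\le t$, then $\mathcal L\subseteq\mathcal L_{\mathrm{id}}$.*

(b) *If $D=(0,\infty)$ and $\mathcal L$ contains $x_1x_2\le t$, then $\mathcal L\subseteq\mathcal L_{\log}$.*

*Proof* (a) Let $G$ convexify $\mathcal L$. For every $c$, the increasing map $y\mapsto G(G^{-1}(y)+c)$ is convex. So is its inverse, which corresponds to $-c$. Hence this map is affine. The transformed sum is therefore convex and affine in each argument, which makes it affine:
$$G(x_1+x_2)=\alpha_1G(x_1)+\alpha_2G(x_2)+\beta.$$
Setting each argument to zero in turn gives $\alpha_1=\alpha_2=1$. Thus $G+\beta$ is additive and continuous, so $G$ is affine. Part (b) follows by taking logarithms. □

For signomial terms, Theorem 1 reduces a statement about infinitely many programs to one semidefinite feasibility problem.

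**Corollary 4** *Consider finitely many types, all with interval $(0,\infty)$, and fix $K>0$. Let $\mathcal L$ consist of the costs $s^K$ and $s^{-K}$ for each type, and of finitely many families of constraints $c\prod_ix_i^{a_i}\le t$ or $c\prod_ix_i^{a_i}\ge t$, where $c$ ranges over all positive numbers. Then $\mathcal L$ is benign if and only if there are numbers $p_\tau\in[-K,K]$ such that*
$$p_0\,aa^T-\operatorname{diag}(p_1a_1,\dots,p_ka_k)\tag{14}$$
*is positive semidefinite for each family of the first kind and negative semidefinite for each family of the second kind.*

*Proof* Suppose that the functions $G_\tau$ have second-order expansions with positive first derivatives at the points concerned. Write $p_\tau(s)=1+sG_\tau''(s)/G_\tau'(s)$. By the chain rule, the second-order term of the transformed signomial $\phi$ is congruent to a positive multiple of (14), with $p_i=p_i(x_i)$ and $p_0=p_0(\phi(x))$. For the two costs, nonnegativity of the second-order term means $|p_\tau(s)|\le K$.

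If the stated numbers exist, take $G_\tau(s)=s^{p_\tau}/p_\tau$, or $\log s$ when $p_\tau=0$. Then $p_\tau(s)$ is constant, and $G$ convexifies $\mathcal L$.

Conversely, if $\mathcal L$ is benign, Theorem 1 provides a convexifying $G$. Each $G_\tau$ is an increasing concave function of $s^K$. Hence all of them have the required expansions at some common point $s_0$. Evaluate each family at $x_i=s_0$, with $c$ chosen so that $\phi(x)=s_0$. The numbers $p_\tau(s_0)$ satisfy all the conditions. □

When $p_1=\dots=p_k=1$ and the signomial is one of the $G$-convex terms of [16, Proposition 10], the least $p_0$ that makes (14) positive semidefinite is $1/\sum_ia_i$. This is the exponent of the least convexifying transformation found there.

## 7 The role of the assumptions

*Example 1* Two-sidedness cannot be dropped. Consider the library on $\mathbb R$ whose only blocks are the costs $s$ and $s^3$. It is benign, because at a local minimizer every variable that appears in the objective is at its lower bound. Increasing convex functions on an open interval are locally bi-Lipschitz. If one transformation convexified both costs, then $s\mapsto s^3$ would be locally bi-Lipschitz, which fails at $0$.

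*Example 2* Bounds on the variables cannot be dropped. The library on $\mathbb R$ with costs $s$, $-s$ and $x_1x_2$ is two-sided. Its objectives are quadratic, so their unconstrained local minimizers are global. The first two costs force $G$ to be affine, and the third is then not convex.

*Example 3* Programs of bounded size do not suffice, even for libraries with three blocks. Fix $n\ge1$, and let $\theta=2^{-1/n}$ and $D=(-\infty,0)$. Consider the costs $e^{2s}$ and $-e^s$ and the constraint $\theta x\le t$.

The constraint implies $x<t$. In a feasible program with at most $n+1$ variables, we can therefore number the variables from $0$ so that each constraint $\theta x_i\le x_j$ has $i<j$. After the substitution $y_j=\exp(\theta^{-j}x_j)$, the blocks become
$$y_j^{2\theta^j},\qquad-y_j^{\theta^j},\qquad y_i^{\theta^{\,i+1-j}}\le y_j,$$
and all are convex. Thus no such program has a nonglobal local minimizer.

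Now minimize $e^{2x_{n+1}}-e^{x_0}$ subject to $\theta x_j\le x_{j+1}$ for $j=0,\dots,n$. With wide enough bounds on $x_1,\dots,x_{n+1}$, the marginal function of $x_0$ is $e^{\theta s}-e^s$. This function is positive on $D$ and tends to zero at both ends, so it is not quasiconvex on a large interval. The proof of Proposition 1 yields a nonglobal local minimizer in $n+2$ variables.

## 8 Conclusions

Convex transformability was used in [16] as a device for tightening factorable relaxations. We showed that, for two-sided libraries of continuous costs and intermediate inequalities in scalar variables, it is also necessary for local minima to be global in all programs over all boxes. The same holds for connected sublevel sets and for exact min–max duality. For such libraries, a search for convex reformulations of all programs can be confined to univariate transformations of variables and intermediates.

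The proof uses compactness and does not provide an algorithm for general libraries. It also does not cover arbitrary closed constraint sets, or equations whose two inequalities are not separately available. Whether Theorem 1 extends to such blocks is left open.
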